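# CONVEX ISOTONE TANGENT CONES AND THE DIMENSION OF THEIR EXCEPTIONAL SETS

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Ward showed that a convex, isotone tangent cone which recognizes lines cannot always lie in the contingent cone. We measure the set of points of a closed subset of $\mathbb R^n$, $n\ge2$, at which this inclusion fails. The least bound on its Hausdorff dimension that such a cone can guarantee is exactly $n-1-1/(n-1)$. If the cone must also contain the Clarke tangent cone, the least bound lies between this number and $n-1-c/(n\log n)$, where $c>0$ is an absolute constant. In the plane the exceptional set can be made countable in both cases. The second bound also governs the points at which a locally Lipschitzian function on $\mathbb R^{n-1}$ has an empty Ursescu subgradient. Its exact value is left open for $n\ge3$.

**1. Introduction.** Two properties are especially valuable in a tangent cone. Convexity permits separation arguments, and isotonicity permits a set to be studied through its subsets. Each of the three standard cones has one of these properties and lacks the other.

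DEFINITION 1.1. Let $C\subset\mathbb R^n$ be closed, let $x\in C$, and let $d(\cdot,C)$ be the distance to $C$. The *contingent*, *Ursescu* and *Clarke* tangent cones are, respectively,

$$K_C(x):=\{y\mid \liminf_{t\downarrow0}t^{-1}d(x+ty,C)=0\},$$
$$k_C(x):=\{y\mid \lim_{t\downarrow0}t^{-1}d(x+ty,C)=0\},$$
$$T_C(x):=\{y\mid \lim_{t\downarrow0,\ C\ni x'\to x}t^{-1}d(x'+ty,C)=0\}.$$

In general, a *tangent cone* $A$ assigns a cone $A_C(x)$ to each such pair $(C,x)$. It is *isotone* if $A_C(x)\subset A_D(x)$ whenever $C\subset D$. We say that it *recognizes lines* if $A_L(x)\supset L-x$ for every affine line $L$ and every $x\in L$. One has $T\subset k\subset K$, with $T$ convex and $k,K$ isotone.

Ward [12] asked whether some cone between $T$ and $K$ is both convex and isotone. He proved that no convex, isotone subcone of $K$ even recognizes lines [12, Theorem 1.2]. His example is a pair of crossing lines, where the difficulty occurs at a single point. This leads us to the *exceptional set*

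$$Z(A,C):=\{x\in C\mid A_C(x)\not\subset K_C(x)\}$$

and to two questions.

(Q1) How small can the exceptional sets of a convex, isotone tangent cone that recognizes lines be?

(Q2) How small can they be if the cone contains $T$?

The classical theory of contingents gives a first bound. Outside a set of $(n-1)$-dimensional measure zero, $K_C(x)$ is a hyperplane, a half-space or the whole space (see [10] and [11, Chapter IX]). So the exceptional sets of the pseudotangent cone $\operatorname{cl}\operatorname{conv}K$ are null for that measure. They can nevertheless have dimension $n-1$. To see this, take a Lipschitzian function on $\mathbb R$ that is nondifferentiable on a null set of dimension one, and multiply its graph by $\mathbb R^{n-2}$. Our main result shows how much better other cones can do.

THEOREM 1.2. *Let $n\ge2$ and $d_n:=n-1-1/(n-1)$.*

(a) *There is a closed set $C\subset\mathbb R^n$ such that $\dim Z(A,C)\ge d_n$ for every convex, isotone tangent cone $A$ that recognizes lines. The cone $A=\operatorname{span}(k\cap-k)$ has these three properties, and it satisfies $\dim Z(A,C)\le d_n$ for every closed $C$.*

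(b) *There is a number $\sigma_n$ with the corresponding two properties for cones containing $T$. That is, some closed $C$ has $\dim Z(A,C)\ge\sigma_n$ for every convex, isotone $A\supset T$, while $A=\operatorname{cl}\operatorname{conv}k$ has $\dim Z(A,C)\le\sigma_n$ for every closed $C$. For an absolute constant $c>0$,*

$$n-1-\frac1{n-1}\ \le\ \sigma_n\ \le\ n-1-\frac{c}{n\log n}.\tag{1.1}$$

(c) *If $n=2$, the exceptional sets of both of these cones are countable.*

In $\mathbb R^3$, for example, Ward's obstruction can be spread over a set of dimension $3/2$, and this dimension is optimal. Part (b) determines the saving over the classical dimension $n-1$ up to a factor $O(\log n)$.

REMARK 1.3. Apart from [10–12], the closest earlier results known to us are those of Preiss and Zajíček [9]. They obtain linearity properties of directional derivatives outside $\sigma$-directionally porous sets, but such sets may have full dimension.

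Our covering argument applies the Loomis–Whitney inequality [8] at successive scales, as Guth does in [6]. The lattice problem behind (b) resembles Loh's problem on 2-increasing sequences, where Gowers and Long [5] used acyclicity to save a power. Our proof of (1.1) borrows the averaging of entropy over scales [7] and the use of successive Gaussian observations [2, 3]. Its main new step is Lemma 4.2, whose leading terms do not depend on $n$.

In §2 we introduce two lattice problems and solve one of them. In §3 we show that their growth exponents are the dimensions sought in (Q1) and (Q2). The second exponent is estimated in §4. We prove Theorem 1.2 in §5 and apply it to optimality conditions in §6.

Throughout, $n\ge2$ and $\dim$ denotes Hausdorff dimension, whose standard properties can be found in [4]. We write $e_1,\dots,e_n$ for the coordinate vectors, $\mathbf 1_r:=e_1+\dots+e_r$, $\mathbf 1:=\mathbf 1_n$, $[N]:=\{1,\dots,N\}$ and $\mathbb R_+:=[0,\infty)$. The norm is the maximum norm, except in §4, where it is Euclidean.

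**2. Two cones and two lattice problems.** We treat lines and rays together by letting $J$ stand for either $\mathbb R$ or $\mathbb R_+$.

DEFINITION 2.1. Let $A^J_C(x)$ be the closed convex hull of the cone $\{u\mid Ju\subset k_C(x)\}$.

Thus $A^{\mathbb R}=\operatorname{span}(k\cap-k)$ and $A^{\mathbb R_+}=\operatorname{cl}\operatorname{conv}k$. Both are convex and isotone and recognize lines, and the second contains $T$.

DEFINITION 2.2. A set $F\subset\mathbb Z^n$ is *$J$-free* if there is no relation

$$z+a\mathbf 1=z'+be_i\qquad(z,z'\in F,\ a>0,\ b\in J,\ 1\le i\le n).\tag{2.1}$$

The largest size of a $J$-free subset of $[N]^n$ is denoted by $\varphi^J_n(N)$.

In (2.1), $a$ and $b$ are necessarily integers. Clearly $\varphi_n^{\mathbb R}\le\varphi_n^{\mathbb R_+}$. If $F$ is $J$-free, so is $F\times[N]$, since a relation in the product projects to a relation in $F$, possibly with $b=0$. Hence

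$$N^{n-r}\varphi^J_r(N)\le\varphi^J_n(N)\qquad(2\le r\le n).\tag{2.2}$$

PROPOSITION 2.3. *The ratio $\varphi_n^{\mathbb R}(N)/N^{d_n}$ lies between two positive constants depending only on $n$.*

PROOF. Note that $d_n=n(n-2)/(n-1)$. Let $F\subset[N]^n$ be $\mathbb R$-free, and let $F_i\subset[N]^{n-1}$ be obtained by deleting the $i$th coordinate. A line of direction $(1,\dots,1)$ meets $F_i$ at most once, so $|F_i|\le(n-1)N^{n-2}$. The Loomis–Whitney inequality $|F|^{n-1}\le\prod_i|F_i|$ gives the upper bound.

For the lower bound, Bertrand's postulate supplies distinct primes $p_1,\dots,p_n$ between $N^{1/(n-1)}$ and $2^{n+1}N^{1/(n-1)}$. Let

$$F:=\{z\in[N]^n\mid z_l\equiv1\ (\mathrm{mod}\ p_l)\text{ for all }l\}.$$

In a relation (2.1), the integer $a$ would satisfy $0<a<N$ and be divisible by $\prod_{l\ne i}p_l\ge N$. So $F$ is $\mathbb R$-free. Its size is at least $\prod_l(N/p_l)$, which is of order $N^{d_n}$. □

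**3. Exceptional sets and lattice sets.** We first bound exceptional sets by means of $J$-free sets, and then reverse the process.

PROPOSITION 3.1. *For every closed $C\subset\mathbb R^n$,*

$$\dim Z(A^J,C)\le\liminf_{N\to\infty}\frac{\log\varphi^J_n(N)}{\log N}.$$

*If $n=2$, then $Z(A^J,C)$ is countable.*

PROOF. Let $x\in Z(A^J,C)$. Since $K_C(x)$ is closed, Carathéodory's theorem gives linearly independent $u_1,\dots,u_r$ with $Ju_i\subset k_C(x)$ and $\sum u_i\notin K_C(x)$. Here $r\ge2$, because $k\subset K$. Choose an invertible matrix $U$ with $Ue_i=u_i$ for $i\le r$. For some rational $\gamma>0$,

$$\liminf_{t\downarrow0}t^{-1}d(U^{-1}x+t\mathbf 1_r,U^{-1}C)>\gamma .$$

It suffices to treat the set $Z_{r,\gamma}$ of points admitting such data with fixed $r$ and $\gamma$.

Fix $N\ge2$. If $U$ is replaced by a sufficiently close rational matrix, then in the coordinates given by that matrix there is a rational $t_0>0$ with

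$$d(x+a\mathbf 1_r,C)\ge\gamma a,\qquad d(x+be_i,C)\le|b|/N$$

whenever $0\le a\le t_0$, $b\in J$, $|b|\le t_0$ and $i\le r$. Thus $Z_{r,\gamma}$ is a countable union of bounded sets $X$, on each of which one matrix and one $t_0$ serve. We work in the coordinates belonging to $X$. For $x,x'\in X$ and $a,b,i$ as above,

$$|x+a\mathbf 1_r-x'-be_i|\ge\gamma a-|b|/N.\tag{3.1}$$

Divide a cube of side $N\delta\le t_0/2$ into cubes of side $\delta$, indexed by $[N]^n$. Fix an integer $g>3/\gamma$, and sort the indices of the cubes meeting $X$ into their $g^n$ residue classes modulo $g$.

Suppose two indices in one class satisfy $z+a\mathbf 1_r=z'+be_i$ with $a>0$, $b\in J$ and $i\le r$. Then $g\le a<N$ and $|b|<2N$. Apply (3.1), with $a\delta$ and $b\delta$, to points of $X$ in these two cubes. It gives $\delta\ge\gamma g\delta-2\delta>\delta$, which is impossible.

Therefore, once the last $n-r$ coordinates are fixed, each class is a $J$-free subset of $[N]^r$. By (2.2), at most $g^n\varphi_n^J(N)$ of the small cubes meet $X$. Repeating the subdivision gives

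$$\dim X\le\frac{\log(g^n\varphi_n^J(N))}{\log N}.$$

The same bound holds for $Z_{r,\gamma}$. Since $g$ is independent of $N$, the first assertion follows.

For $n=2$, take $N>2/\gamma$, and suppose $x,x'\in X$ have $0<a:=|x'-x|\le t_0/2$. After interchanging them if necessary, $x'-x=a\mathbf 1-be_i$ for some $i$ and some $b\in[0,2a]$. This contradicts (3.1), so every $X$ is finite. □

PROPOSITION 3.2. *Let $F\subset[N]^n$ be nonempty and $J$-free, and put $N':=(n+1)N$. There is a compact $X\subset[0,1]^n$ of dimension $\log|F|/\log(8N')$ such that*

$$|x+a\mathbf 1-x'-be_i|\ge\frac{a}{16N'}\qquad(x,x'\in X,\ a>0,\ b\in J,\ 1\le i\le n).\tag{3.2}$$

PROOF. Define a set of digits $F'\subset[N']^n$, of the same size as $F$, by

$$F':=F\ \text{ if }J=\mathbb R,\qquad F':=\Big\{z+\Big(\sum_l z_l\Big)\mathbf 1\ \Big|\ z\in F\Big\}\ \text{ if }J=\mathbb R_+ .$$

Let $X$ consist of all sums $\sum_{j\ge1}(8N')^{-j}z^{(j)}$ with $z^{(j)}\in F'$. This self-similar set has disjoint pieces, so its dimension is as stated.

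Fix $i$. If $J=\mathbb R$, call $w\in F'-F'$ *visible* when $w\notin\mathbb Re_i$. If $J=\mathbb R_+$, call it visible when $w\ne0$. We claim that no visible difference has the form

$$w=a_0\mathbf 1-b_0e_i,\qquad a_0\ge0,\ b_0\in J.\tag{3.3}$$

For $J=\mathbb R$, visibility forces $a_0>0$, and we obtain (2.1). For $J=\mathbb R_+$, the corresponding difference in $F$ is $a'\mathbf 1-b_0e_i$ with $a'=(a_0+b_0)/(n+1)>0$, and again we obtain (2.1).

Now compare the digits of $x'$ and $x$. If no digit difference is visible, then $x'-x\in\mathbb Re_i$ and (3.2) is immediate. Otherwise let $w$ be the first visible difference, occurring in place $j$. The earlier places contribute nothing if $J=\mathbb R_+$, and can be absorbed into $b$ if $J=\mathbb R$. After multiplying by $(8N')^j$ and renaming $a$ and $b$, a failure of (3.2) reads

$$|a\mathbf 1-w-w'-be_i|<a/(16N'),\qquad\text{where }|w'|\le1/8 .$$

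Any coordinate other than the $i$th shows that $a<2N'$. Hence $|a\mathbf 1-w-be_i|<1/4$. All the coordinates $w_l$ with $l\ne i$ therefore equal the integer $a_0\ge0$ nearest to $a$. If $b\ge0$, we also have $w_i<a_0+1/2$, so $w_i\le a_0$. In both cases $w$ has the form (3.3), a contradiction. □

THEOREM 3.3. *The limit $\alpha_n^J:=\lim_{N\to\infty}\log\varphi_n^J(N)/\log N$ exists. Moreover, there is a set $X\subset\mathbb R^n$ of dimension $\alpha^J_n$ such that the sets $C_i:=X+Je_i$ are closed and their union $C$ satisfies $\mathbf 1\notin K_C(x)$ for every $x\in X$.*

PROOF. Let $\alpha$ be the upper limit. Proposition 3.2 provides sets $X_1,X_2,\dots$ whose dimensions tend to $\alpha$. Put $X:=\bigcup_j(X_j+2j\mathbf 1)$, so that $\dim X\ge\alpha$.

Each $C_i$ is a locally finite union of closed sets, and so is closed. The lines or rays attached to one piece of $X$ stay at distance at least one from every other piece. Hence (3.2) gives $\mathbf 1\notin K_C(x)$ on $X$.

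On the other hand, $\mathbf 1\in A^J_C(x)$ on $X$. Proposition 3.1 then bounds $\dim X$ by the lower limit, and both assertions follow. □

**4. An entropy bound for rays.** This section is devoted to the following estimate.

THEOREM 4.1. *There is an absolute constant $c>0$ such that $\alpha_n^{\mathbb R_+}\le n-1-c/(n\log n)$ for all $n\ge2$.*

Let $V:=\mathbf 1^\perp$. Let $v_i$ be the unit vector in the direction of $e_i-\mathbf 1/n$, and let $\pi_i$ be the orthogonal projection of $V$ onto $V\cap v_i^\perp$. Then

$$\sum_iv_i=0,\qquad\sum_i\langle\xi,v_i\rangle^2\le2|\xi|^2\quad(\xi\in V).\tag{4.1}$$

Call a set $\Gamma\subset V\times\mathbb R$ *increasing* if its projection to $V$ is finite, and $h'>h$ whenever $(p,h),(p',h')\in\Gamma$ and $p'-p$ is a positive multiple of some $v_i$.

The idea of the proof is as follows. A very large $\mathbb R_+$-free set yields an increasing set that is evenly spread along the lines of direction $v_i$ at most scales. Since these directions sum to zero, a threshold in the height $h$ is then seldom crossed along such a line. Testing one threshold at each scale therefore gives information about a random point while saying little about its position on its lines. Eventually the information obtained exceeds the entropy of the point.

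We write $H$, $I$ and $D$ for entropy, mutual information and relative entropy, with natural logarithms [1]. We will use the standard inequality $\int(\sqrt{dP}-\sqrt{dQ})^2\le D(P\|Q)$. If $\psi$ is measurable and $|\psi|\le1$, it implies

$$E_P|\psi|\le2E_Q|\psi|+2D(P\|Q),\tag{4.2}$$
$$|E_Q\psi-E_P\psi|\le2\big(E_P\psi^2\cdot D(P\|Q)\big)^{1/2}+D(P\|Q).\tag{4.3}$$

Indeed, put $\Delta:=\sqrt{dQ}-\sqrt{dP}$. Then $dP\le2\,dQ+2\Delta^2$ and $dQ-dP=2\Delta\sqrt{dP}+\Delta^2$.

LEMMA 4.2. *Let $(p,h)$ be a random point of an increasing set $\Gamma$, and let $X$ be a random vector in $V$. Let $W$ be a standard Gaussian vector in $V$, independent of $(p,h,X)$, and put $Y:=X+W$. Given a Borel function $\theta\colon V\to\mathbb R$, let $S$ be the indicator of $\{h>\theta(Y)\}$.*

*For $R\ge1$, let $\kappa_i$ be the expected relative entropy, with respect to $\mathcal N(0,R^2)$, of the conditional law of $\langle X,v_i\rangle$ given $(\pi_ip,\pi_iX)$. For $\varepsilon>0$, put*

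$$\kappa:=\sum_i\kappa_i,\qquad\beta:=\sum_iP(|\langle X-p,v_i\rangle|>\varepsilon).$$

*Then there are $\{0,1\}$-valued functions $\hat S_i$ of $(Y,\pi_ip)$ such that*

$$\sum_iP(S\ne\hat S_i)\le c_0\big(\sqrt\kappa+\kappa+n/R+n\sqrt\varepsilon+\beta\big),$$

*where $c_0$ is an absolute constant.*

PROOF. We may assume $\kappa<\infty$. Write $t_i:=\langle X,v_i\rangle$, $W_i:=\langle W,v_i\rangle$ and $\Lambda_i:=(\pi_ip,\pi_iX)$. With $\inf\varnothing=+\infty$, define

$$\tau_i:=\inf\{\langle p',v_i\rangle\mid(p',h')\in\Gamma,\ \pi_ip'=\pi_ip,\ h'>\theta(Y)\}.$$

This is a function of $(Y,\pi_ip)$. Since $\Gamma$ is increasing, $S=1$ when $\langle p,v_i\rangle>\tau_i$, and $S=0$ when $\langle p,v_i\rangle<\tau_i$. Let $S_i$ be the indicator of $\{t_i>\tau_i\}$.

Let $P_i$ be the law of $(\Lambda_i,t_i,W)$ obtained by replacing $t_i$ with an independent $\mathcal N(0,R^2)$ variable, and let $E_i$ denote its expectation. We regard $Y$, $\tau_i$ and $S_i$ as functions of this triple. The true law of the triple has relative entropy $\kappa_i$ with respect to $P_i$. Under both laws, $W$ is standard Gaussian and independent of $(\Lambda_i,t_i)$.

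Under $P_i$, the conditional density $\rho$ of $t_i$ given $(\Lambda_i,Y)$ is Gaussian. Its variance is $R^2/(R^2+1)\in[1/2,1]$, and its mean is $\mu_i:=R^2\langle Y,v_i\rangle/(R^2+1)$. We take $\hat S_i$ to be the indicator of $\{\mu_i>\tau_i\}$.

*Step 1: comparing $S$ with $S_i$.* If $S\ne S_i$, then either $|\langle X-p,v_i\rangle|>\varepsilon$ or $|t_i-\tau_i|\le\varepsilon$. The first event is independent of $W$. The second has $P_i$-probability at most $2\varepsilon$. By the Cauchy–Schwarz inequality, the $P_i$-integral of $1+|W_i|$ over the second event is at most $3\sqrt\varepsilon$.

Integrating out $W$ in this integral leaves a function of $(\Lambda_i,t_i)$ bounded by $2$, and we apply (4.2) to half of that function. This gives

$$\eta:=\sum_iE\big[(1+|W_i|)\,|S-S_i|\big]\le2\beta+6n\sqrt\varepsilon+4\kappa.\tag{4.4}$$

*Step 2: integration by parts.* The logarithmic derivative of $\rho$ at $t_i$ is $W_i-t_i/R^2$. Therefore

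$$E_i\big[S_i(t_i/R^2-W_i)\mid\Lambda_i,Y\big]=\rho(\tau_i),$$

where $\rho(+\infty)=0$. For a Gaussian law of variance at most one, the smaller tail at any point is at most twice the density there. Hence

$$P_i(S_i\ne\hat S_i)\le2/R-2E_i[W_iS_i].\tag{4.5}$$

*Step 3: cancellation among the directions.* Put

$$\psi_i:=E[W_iS_i\mid\Lambda_i,t_i],\qquad\xi:=E[WS\mid p,h,X].$$

Both are computed by integrating out $W$, so the same function $\psi_i$ serves under $P_i$. We have $|\psi_i|\le1$, $|\xi|\le1$ and $\sum_iE|\psi_i-\langle\xi,v_i\rangle|\le\eta$. By (4.1),

$$\Big|\sum_iE\psi_i\Big|\le\eta,\qquad\sum_iE\psi_i^2\le2+2\eta .$$

Now (4.3) and the Cauchy–Schwarz inequality give

$$\Big|\sum_iE_i[W_iS_i]\Big|=\Big|\sum_iE_i\psi_i\Big|\le\eta+\kappa+2\sqrt{(2+2\eta)\kappa}.\tag{4.6}$$

Finally, (4.2) yields

$$\sum_iP(S\ne\hat S_i)\le\eta+2\kappa+2\sum_iP_i(S_i\ne\hat S_i).$$

The lemma follows from (4.4)–(4.6) and $2\sqrt{\eta\kappa}\le\eta+\kappa$. □

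PROOF OF THEOREM 4.1. Let $\lambda\in(0,1/2]$ be an absolute constant, to be chosen at the end. Put $M:=\lceil(n/\lambda)^4\rceil$ and $N:=M^q$. Let $F\subset[N]^n$ be an $\mathbb R_+$-free set of largest size, and write $|F|=N^{n-1-\delta}$. Below, $O(1)$ and $o(1)$ refer to $q\to\infty$ with $n$ and $\lambda$ fixed.

*Step 1: the increasing set.* Choose $z$ uniformly from $F$, and let $p$ be its orthogonal projection onto $V$. Since (2.1) has no solution with $b=0$, the point $p$ determines $z$. Let $h$ be $\sum_lz_l$ plus an independent variable uniform on $(0,1)$.

Suppose the projections of $z,z'\in F$ differ by a positive multiple of $v_i$, so that $z'-z=be_i-a\mathbf 1$ with $b\ge1$. Freeness forces $a\le0$, and so $\sum_lz'_l\ge\sum_lz_l+1$. Thus $(p,h)$ takes its values in an increasing set.

The vector $p$ is determined by the differences of the coordinates of $z$. The vector $\pi_ip$ is determined by those differences which do not involve $z_i$. Consequently

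$$H(p)\le(n-1)\log(2N),\qquad H(p\mid\pi_ip)\ge(1-\delta)\log N-O(1).\tag{4.7}$$

*Step 2: the observations.* Take independent centered isotropic Gaussian vectors $G_0,\dots,G_q$ in $V$, independent of $(p,h)$. Choose their variances so that $G_j+\dots+G_q$ has variance $M^{2(q-j)}$ in each direction. Put

$$Y_j:=p+G_j+\dots+G_q .$$

Starting from $\mathcal F_0:=Y_0$, define the following in turn for $1\le j<q$.

- $\mathcal G_j:=(\mathcal F_{j-1},Y_j)$.
- $S_j$ is the indicator that $h$ exceeds its least conditional median given $\mathcal G_j$.
- $B_j$ equals $S_j$ with probability $(1+\lambda)/2$ and $1-S_j$ otherwise, according to a fresh independent coin.
- $\mathcal F_j:=(\mathcal G_j,B_j)$.

Finally let $\mathcal G_q:=(\mathcal F_{q-1},Y_q)$. The conditional law of $h$ given $\mathcal G_j$ has no atoms, so $S_j$ is an unbiased bit given $\mathcal G_j$.

For $1\le i\le n$ and $0\le j<q$, set

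$$L_i:=(\pi_ip,\pi_iG_0,\dots,\pi_iG_q),\qquad g_{ij}:=\langle G_j,v_i\rangle,\qquad\kappa_{ij}:=I(g_{ij};\mathcal F_j,L_i),$$

and let $\bar\kappa:=q^{-1}\sum_{i,j}\kappa_{ij}$.

*Step 3: the information in $Y_{j+1}$.* The pair $(\mathcal F_j,p)$ determines $G_j+\dots+G_q$. It is also a function of this sum and of variables independent of $G_j,\dots,G_q$. Hence $I(G_j;\mathcal F_j,p)=(n-1)\log M$. In the same way, $I(g_{ij};\mathcal F_j,L_i,p)=\log M$. Since $Y_{j+1}=Y_j-G_j$, the chain rule gives

$$I(p;Y_{j+1}\mid\mathcal F_j)=(n-1)\log M-I(G_j;\mathcal F_j),\tag{4.8}$$
$$I(p;Y_{j+1}\mid\mathcal F_j,L_i)=\log M-\kappa_{ij}.\tag{4.9}$$

We also need the following form of Han's inequality:

$$I(G_j;\mathcal F_j)\le\sum_i\kappa_{ij}.\tag{4.10}$$

To prove it, add to $G_j$ a fresh Gaussian multiple of $\mathbf 1$, so as to obtain a vector $G$ in $\mathbb R^n$ with independent coordinates. Let $G^{(i)}$ consist of all coordinates of $G$ except the $i$th. The chain rule and independence give

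$$I(G;\mathcal F_j)\le\sum_i\big[I(G;\mathcal F_j)-I(G^{(i)};\mathcal F_j)\big].$$

Here $I(G;\mathcal F_j)=I(G_j;\mathcal F_j)$, and $G^{(i)}$ determines $\pi_iG_j$. The $i$th bracket is therefore at most $I(g_{ij};\mathcal F_j\mid\pi_iG_j)\le\kappa_{ij}$.

*Step 4: predicting the bits.* Fix $1\le j<q$. The variance of $G_{j-1}$ is $M^2$ times that of $G_j$. So $G_j-M^{-2}G_{j-1}$ is independent of $G_{j-1}+G_j$, and hence of $(p,h,\mathcal F_{j-1},Y_{j+1})$. Let $s^2$ be its variance in each direction, and put

$$W:=(G_j-M^{-2}G_{j-1})/s,\qquad X:=(Y_{j+1}-Y_{j-1})/s,\qquad\tilde p:=(p-Y_{j-1})/s .$$

Then $X+W=(1+M^{-2})(Y_j-Y_{j-1})/s$. Given $\mathcal F_{j-1}$, the median defining $S_j$ is therefore a function of $X+W$. Unconditionally, $X$ and $X-\tilde p$ are centered Gaussian vectors. Their variances in each direction are $M^2$ and $(M^2-M^{-2})^{-1}\le2M^{-2}$, respectively.

Apply Lemma 4.2 to $(\tilde p,h,X)$, conditionally on $\mathcal F_{j-1}$, with $R=M$ and $\varepsilon=M^{-1/2}$. By Chebyshev's inequality, the mean of $\beta$ is at most $2n/M$. The mean of $\kappa_i$ is at most

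$$I(g_{i,j-1},g_{ij};\mathcal F_{j-1},L_i)\le\kappa_{i,j-1}+\kappa_{ij},$$

where we have used that $\mathcal F_j$ determines $g_{i,j-1}$.

We obtain predictors $\hat S_{ij}$ that are functions of $(\mathcal G_j,\pi_ip)$. Average over $\mathcal F_{j-1}$ and over $j$, using concavity of the square root and $nM^{-1/4}\le\lambda$. This gives

$$\bar e:=\frac1q\sum_{j=1}^{q-1}\sum_iP(S_j\ne\hat S_{ij})\le c_1\big(\sqrt{\bar\kappa}+\bar\kappa+\lambda\big),\tag{4.11}$$

where $c_1\ge1$ is absolute and does not depend on $\lambda$.

*Step 5: the information in $B_j$.* The two conditional laws of $B_j$ given $S_j$ have relative entropy $\lambda\log\frac{1+\lambda}{1-\lambda}\le3\lambda^2$ in either order. Compare the law of $B_j$ with the one it would have if $S_j$ were equal to $\hat S_{ij}$. This shows that both $I(S_j;B_j\mid\mathcal G_j,L_i)$ and $I(S_j;B_j\mid\mathcal G_j,p)$ are at most $3\lambda^2P(S_j\ne\hat S_{ij})$.

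Pinsker's inequality gives $I(S_j;B_j\mid\mathcal G_j)\ge\lambda^2/2$. Since the coin is independent of $(p,S_j,\mathcal G_j,L_i)$, it follows that

$$I(p;B_j\mid\mathcal G_j)\ge\lambda^2/2-3\lambda^2P(S_j\ne\hat S_{1j}),\tag{4.12}$$
$$I(p;B_j\mid\mathcal G_j,L_i)\le3\lambda^2P(S_j\ne\hat S_{ij}).\tag{4.13}$$

*Step 6: summing over the scales.* Expand $H(p)\ge I(p;\mathcal G_q)$ by the chain rule. From (4.7), (4.8), (4.10) and (4.12) we obtain

$$\lambda^2/2-3\lambda^2\bar e\le\bar\kappa+o(1).\tag{4.14}$$

Next expand

$$H(p\mid\pi_ip)=H(p\mid L_i)=I(p;\mathcal G_q\mid L_i)+H(p\mid\mathcal G_q,L_i).$$

The initial term $I(p;Y_0\mid L_i)$ is at most $\frac12\log(1+n)$, since $|p|^2\le nN^2$ and the noise has variance $N^2$. The final entropy is $O(1)$. Indeed, $p$ lies in a fixed lattice in $V$, and it differs from the lattice point nearest to $Y_q$ by a vector of length at most $2|G_q|$. Using (4.7), (4.9) and (4.13), and summing over $i$, we get

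$$\bar\kappa\le n\delta\log M+3\lambda^2\bar e+o(1).\tag{4.15}$$

Suppose that $n\delta\log M\le\lambda^2/8$ for arbitrarily large $q$. When such a $q$ is large enough, (4.14) and (4.15) give $\bar e\ge1/20$. Then (4.15) gives $\bar\kappa\le6\lambda^2\bar e$. Dividing (4.11) by $\bar e$, we find

$$1\le c_1(11\lambda+6\lambda^2+20\lambda)\le34c_1\lambda .$$

This is false for $\lambda:=1/(40c_1)$. With this choice, $\delta>\lambda^2/(8n\log M)$ for all large $q$. Since $\log M$ is at most an absolute multiple of $\log n$, the theorem follows. □

**5. The main theorem and subcones of $K$.** We now assemble these results.

PROOF OF THEOREM 1.2. Put $\sigma_n:=\alpha_n^{\mathbb R_+}$. Proposition 2.3 gives $d_n=\alpha_n^{\mathbb R}\le\sigma_n$, and Theorem 4.1 completes (1.1). Proposition 3.1 gives the upper bounds in (a) and (b), as well as (c).

For the lower bounds, take $X$ and $C$ from Theorem 3.3, with $J=\mathbb R$ in (a) and $J=\mathbb R_+$ in (b). Let $x\in X$. The hypothesis on $A$ places $e_i$ in the $A$-cone of $x+Je_i$ at $x$. Isotonicity gives $e_i\in A_C(x)$ for every $i$, and convexity gives $\mathbf 1/n\in A_C(x)$. Thus $X\subset Z(A,C)$. □

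One may prefer to keep the inclusions $T\subset A\subset K$ at every point and relax isotonicity instead. The same dimension results.

COROLLARY 5.1. (a) *There is a closed convex tangent cone $A$, with $T\subset A\subset K$, that has the following property. Every closed $D\subset\mathbb R^n$ has a subset $Z_D$ of dimension at most $\sigma_n$, countable if $n=2$, such that $A_C(x)\subset A_D(x)$ for all closed $C\subset D$ and all $x\in C\setminus Z_D$.*

(b) *For every convex tangent cone $A$ with $T\subset A\subset K$, there are closed sets $C\subset D$ such that $A_C(x)\not\subset A_D(x)$ on a set of dimension at least $\sigma_n$.*

PROOF. (a) Let $A_C(x)$ be $A_C^{\mathbb R_+}(x)$ when this cone lies in $K_C(x)$, and $T_C(x)$ otherwise. Outside $Z_D:=Z(A^{\mathbb R_+},D)$ we have

$$A_C(x)\subset A^{\mathbb R_+}_C(x)\subset A^{\mathbb R_+}_D(x)=A_D(x).$$

(b) Use Theorem 3.3 with $J=\mathbb R_+$, and put $D:=\bigcup_iC_i$. Since $C_i+\mathbb R_+e_i=C_i$, we have $e_i\in T_{C_i}(x)$ for $x\in X$. The convex cone $A_D(x)$ omits $\mathbf 1$, so it omits some $e_i$. Thus the failure sets of the $n$ pairs $C_i\subset D$ cover $X$, and one of them has dimension at least $\sigma_n$. □

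**6. Necessary conditions for optimality.** Let $f\colon\mathbb R^m\to\mathbb R$, $m\ge1$, be locally Lipschitzian. The cones $K$ and $k$ to $\operatorname{epi}f$ at $(x,f(x))$ are the epigraphs of the lower and upper Dini derivatives, written $f^K(x;\cdot)$ and $f^k(x;\cdot)$. The *Ursescu subgradient* is

$$\partial^kf(x):=\{\xi\mid\langle\xi,y\rangle\le f^k(x;y)\text{ for all }y\}.$$

It is contained in the subgradient belonging to any subcone of $k$, including the cones $T$, $P$ and $k^\infty$ of [12]. It can be empty, and so cannot appear in an optimality condition valid at every point. We can now say how large the set of exceptions may be.

THEOREM 6.1. (a) *For each locally Lipschitzian $f\colon\mathbb R^m\to\mathbb R$ there is a set $Z_f$, depending only on $f$ and of dimension at most $\sigma_{m+1}$, outside which $\partial^kf$ is nonempty. If $x\notin Z_f$ is a local minimizer of $f$ on a closed set $C$, then*

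$$0\in\partial^kf(x)+Q^0$$

*for every nonempty closed convex cone $Q\subset k_C(x)$, where $Q^0$ is the polar of $Q$.*

(b) *For every $s<\sigma_{m+1}$ there is a Lipschitzian $f\colon\mathbb R^m\to\mathbb R$ for which $\partial^kf$ is empty on a set of dimension greater than $s$.*

PROOF. (a) Let $Z_f$ be the projection of $Z(A^{\mathbb R_+},\operatorname{epi}f)$ to $\mathbb R^m$. For $x\notin Z_f$, the closed convex hull of $\operatorname{epi}f^k(x;\cdot)$ lies in $\operatorname{epi}f^K(x;\cdot)$. It is therefore the epigraph of a finite sublinear function $g$ with

$$f^K(x;\cdot)\le g\le f^k(x;\cdot).$$

In particular, $\varnothing\ne\partial g(0)\subset\partial^kf(x)$.

At a local minimizer, the Lipschitz property gives $f^K(x;y)\ge0$ for all $y\in k_C(x)$ (compare [12, Theorem 6.1]). Hence $g\ge0$ on $Q$, and the convex sum rule gives $0\in\partial g(0)+Q^0$.

(b) Put $n=m+1$ and identify $\mathbb R^m$ with $V=\mathbf 1^\perp$. Take $X$ from Proposition 3.2 with $J=\mathbb R_+$ and $\dim X>s$, and let $L:=16N'$. Write points of $\mathbb R^n$ as $p+r\mathbf 1$ with $p\in V$.

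If $p+r\mathbf 1\in X$ and $p'+r'\mathbf 1\in X+\mathbb R_+e_i$, then

$$r'-r\le L|p'-p|.$$

When $r'>r$ this is (3.2) with $a=r'-r$, and otherwise it is trivial. In particular, the projection of $X$ to $V$ is bi-Lipschitzian. Define

$$f(y):=\max\{-r-L|y-p|\mid p+r\mathbf 1\in X\}.$$

Then $f(p')\le-r'$ whenever $p'+r'\mathbf 1\in X+\mathbb R_+e_i$, with equality on $X$. At every point $p$ of the projection of $X$, it follows that

$$f^k(p;e_i-\mathbf 1/n)\le-1/n\qquad(1\le i\le n).$$

These $n$ directions sum to zero, so $f^k(p;\cdot)$ has no linear minorant. □

By (1.1), the supremum of the dimensions of the sets $\{x\mid\partial^kf(x)=\varnothing\}$ is thus $m-m^{-1+o(1)}$ as $m\to\infty$.

**7. Conclusions.** In finite dimensions, convexity and isotonicity can be reconciled with containment in the contingent cone outside a set of codimension greater than one. For cones that recognize lines, the best codimension is exactly $1+1/(n-1)$. For cones that contain the Clarke tangent cone, it lies between $1+c/(n\log n)$ and $1+1/(n-1)$, and the closed convex hull of the Ursescu cone attains it. We have not determined $\sigma_n$ for $n\ge3$, and we do not know whether the logarithm in (1.1) is needed.

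REFERENCES

1. T. M. Cover and J. A. Thomas, *Elements of information theory*, 2nd ed., Wiley, Hoboken, N.J., 2006.
2. A. El Alaoui and A. Montanari, *An information-theoretic view of stochastic localization*, IEEE Trans. Inform. Theory **68** (2022), 7423–7426.
3. R. Eldan, *Thin shell implies spectral gap up to polylog via a stochastic localization scheme*, Geom. Funct. Anal. **23** (2013), 532–569.
4. K. Falconer, *Fractal geometry: Mathematical foundations and applications*, Wiley, Chichester, 1990.
5. W. T. Gowers and J. Long, *The length of an $s$-increasing sequence of $r$-tuples*, Combin. Probab. Comput. **30** (2021), 686–721; arXiv:1609.08688.
6. L. Guth, *A short proof of the multilinear Kakeya inequality*, Math. Proc. Cambridge Philos. Soc. **158** (2015), 147–153.
7. M. Hochman and P. Shmerkin, *Local entropy averages and projections of fractal measures*, Ann. of Math. (2) **175** (2012), 1001–1059.
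8. L. H. Loomis and H. Whitney, *An inequality related to the isoperimetric inequality*, Bull. Amer. Math. Soc. **55** (1949), 961–962.
9. D. Preiss and L. Zajíček, *Directional derivatives of Lipschitz functions*, Israel J. Math. **125** (2001), 1–27.
10. F. Roger, *Les propriétés tangentielles des ensembles euclidiens de points*, Acta Math. **69** (1938), 99–133.
11. S. Saks, *Theory of the integral*, 2nd ed., Monografie Matematyczne, vol. 7, Warsaw, 1937.
12. D. Ward, *Convex subcones of the contingent cone in nonsmooth calculus and optimization*, Trans. Amer. Math. Soc. **302** (1987), 661–682; Corrigendum, ibid. **311** (1989), 429–431.
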